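\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\WMD}{\mathrm{WMD}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\rank}{\operatorname{rank}}

\title{Word Mover's Dimension:\\ From Word Alignment to Lower Bounds for Document Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word Mover's Distance (WMD) compares two documents by aligning their words, and Word Mover's Embedding (WME) was proposed to replace it with an inner product of fixed-length vectors. We prove that no embedding of polynomial, or even quasi-polynomial, dimension can do this in general. For documents of at most $L$ unit word vectors, ranking documents at distance at most $1.01$ from a query above those at distance at least $1.21$ requires dimension $\exp(\exp((\log L)^c))$, for an absolute constant $c>0$. Resolving a gap of $(\log L)^{-8}$ requires dimension $\exp(L^{1/40})$, which is optimal up to the constant $1/40$. Both bounds hold for arbitrary encoders with unbounded real coordinates. It follows that a linear classifier needs $\exp(\exp((\log L)^c))$ features to reproduce the WMD nearest-neighbor rule, even with two training documents and a constant margin.
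\end{abstract}

\section{Introduction}

Most systems for text classification and retrieval represent a document by one vector of fixed length. The vector is computed once and can then be passed to a linear classifier or an inner-product index. Word Mover's Distance \citep{kusner} instead keeps every word vector and solves a transportation problem for each pair of documents. It gives accurate nearest-neighbor classifiers, but it is expensive and supplies no feature vector.

\citet{wu} proposed Word Mover's Embedding to obtain the benefits of both. Their case for it has two steps. First, they define a positive-definite kernel whose logarithm is a soft version of WMD. Second, they show that $\widetilde O(dL/\epsilon^2)$ random features approximate this kernel within $\epsilon$ on all documents of $L$ words in $\R^d$. The two steps do not combine into a guarantee about WMD, because the kernel values become very small in the regime where the first step is accurate. The question behind their work therefore remains: \emph{can WMD be captured by the inner product of vectors of moderate length?}

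There is some reason to expect a positive answer. If each word may go to its best partner independently of the others, we obtain the Chamfer similarity. It has inner-product embeddings of dimension polynomial in $L$ at every fixed accuracy \citep{muvera}. The known obstructions to embedding transportation distances in normed spaces \citep{khot,naor,gartland} do not settle the question. They concern the numerical values of distances, whereas a retrieval system needs only their order.

In this paper, we answer the question in the negative, for WME and for every other embedding. We ask only that an embedding rank near documents above far ones. When near and far differ by $(\log L)^{-8}$, the dimension must be $\exp(L^{\Omega(1)})$ (Theorem~\ref{thm:fine}). When they differ by $0.2$, a tenth of the diameter of the word space, it must still be $\exp(\exp((\log L)^{\Omega(1)}))$ (Theorem~\ref{thm:fixed}). The second result uses a vocabulary of at most $L$ words in dimension $O(\log L)$. To our knowledge, no superpolynomial lower bound was known at any fixed accuracy.

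The proof starts from two small alignment problems whose values differ noticeably, although they have the same homomorphism counts from all trees up to an exponentially large size. Random lifts turn this into a lower bound for polynomials, and harmonic analysis on the symmetric group turns that into a lower bound for inner products. A final step amplifies the gap to a constant. At constant accuracy we do not reach $\exp(L^{\Omega(1)})$, and we leave that question open.

\section{Word Mover's Distance and Document Embedding}

A vocabulary $\V$ is a finite set of unit vectors in $\R^d$. A document is a nonempty multiset of words, and its length counts repetitions. We write $\X_L$ for the set of documents of length at most $L$. Logarithms are natural unless a base is shown.

\paragraph{Word Mover's Distance.}
Let $f_x$ be the normalized word frequencies of a document $x$. Then
\[
\WMD(x,y)=\min_F\sum_{u,v\in\V}F_{uv}\,\|u-v\|_2,
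\]
where $F$ ranges over the couplings of $f_x$ and $f_y$.

\paragraph{Word Mover's Embedding.}
Given documents $\omega_1,\dots,\omega_R$ and $\gamma>0$, WME is the map
\begin{equation}\label{eq:wme}
Z(x)=R^{-1/2}\bigl(e^{-\gamma\WMD(x,\omega_i)}\bigr)_{i=1}^R .
\end{equation}
\citet{wu} draw the $\omega_i$ at random and keep them short.

\paragraph{Ranking.}
Let $a<b$. Two maps $Z,Z':\X_L\to\R^R$ \emph{rank at $(a,b)$} if, for all $x,x',y\in\X_L$,
\begin{equation}\label{eq:rank}
\WMD(x,y)\le a,\quad \WMD(x',y)\ge b
\quad\Longrightarrow\quad
\langle Z(x),Z'(y)\rangle>\langle Z(x'),Z'(y)\rangle .
\end{equation}
The document encoder $Z$ and the query encoder $Z'$ may differ, and may depend on $\V,L,a,b$. We assume nothing about their norms, continuity or running time. Ranking by cosine similarity is a special case, and so is ranking by Euclidean distance after adding one coordinate.

\section{Dimension Lower Bounds via Hidden Alignments}

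We first construct a hard assignment problem between \emph{jobs} and \emph{machines}. The jobs will become the words of one document, and the machines the words of the other. Everything depends on one positive integer $h$, through
\[
q=2h+2,\qquad r=2q^2,\qquad r'=(q-1)r^3,\qquad \eta=\frac1{24r^2},\qquad \Delta=3^h-1 .
\]
Thus $q,r,r'$ and $1/\eta$ are polynomial in $h$, while $\Delta$ is exponential.

\subsection{Two Alignment Problems}

A \emph{graph} is a finite bipartite multigraph between jobs and machines, in which each machine has a weight in $\{0,1,2\}$. A homomorphism maps vertices to vertices and edges to edges, and preserves incidence, sides and weights. We write $\hom(U,G)$ for the number of homomorphisms from $U$ to $G$. An \emph{$m$-lift} of a graph replaces each vertex by $m$ copies, and each edge by a perfect matching between the copies of its ends.

\paragraph{Links and decoys.}
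Take machines $0,\dots,q-1$. Machine $0$ has weight $0$, machine $q-1$ has weight $2$, and the others have weight $1$. Each pair $\{i,i'\}$ of machines receives its own set of $2r^2$ jobs. Such a job has $a$ edges to $i$ and $r-a$ edges to $i'$. The set is of one of two kinds:
\begin{itemize}
\item a \emph{link} has $r^2$ jobs with $a=1$ and $r^2$ jobs with $a=r-1$;
\item a \emph{decoy} has $(r-2)^2$ jobs with $a=0$, $(r-2)^2$ jobs with $a=r$, and $8(r-1)$ jobs with $a=r/2$.
\end{itemize}
Every job of a link can use either machine, and few jobs of a decoy can. Nevertheless, the two kinds have the same first three moments of $a$.

In the graph $H_1$, the pairs $\{i,i+1\}$ are links and all other pairs are decoys. The graph $H_0$ is the same, except that the middle pair $\{h,h+1\}$ is a decoy. In both graphs jobs have degree $r$ and machines have degree $r'$.

To remove parallel edges, number the edges at each job by $p\in\mathbb Z_r$, and lift edge $p$ to the matching $s\mapsto s+p$ on $\mathbb Z_r$. This gives simple $r$-lifts $G_0$ and $G_1$ of $H_0$ and $H_1$.

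\paragraph{Wirings.}
For a positive integer $T$, take the vertices of $T$ disjoint copies of $G_0$ and forget the edges. There are $n$ jobs and $n'$ machines, and the machine weights $w_l$ sum to $n'$. Give each job $r$ ports and each machine $r'$ ports. Each side then has
\[
N=nr=n'r'=q(q-1)r^4\,T
\]
ports, which we number by $[N]$. Let $J_j$ be the set of ports of job $j$, and $K_l$ that of machine $l$.

A \emph{wiring of size $T$} is a permutation $\pi\in S_N$. Its graph joins job port $p$ to machine port $\pi(p)$. Its \emph{alignment score} is
\begin{equation}\label{eq:score}
\nu(\pi)=\max_F\sum_{j,l}F_{jl}\,\frac{|\pi(J_j)\cap K_l|}{r}\ \in[0,1],
\end{equation}
where $F\ge0$ has row sums $1/n$ and column sums $w_l/n'$.

\begin{lemma}\label{lem:trees}
\textup{(i)} Every tree $U$ with at most $\Delta$ edges satisfies $\hom(U,G_0)=\hom(U,G_1)$.

\textup{(ii)} There is a number $\nu^*$ such that $\nu(\pi)\le\nu^*$ whenever the graph of $\pi$ is a lift of $G_0$, and $\nu(\pi)\ge\nu^*+r^{-2}$ whenever it is a lift of $G_1$.

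\textup{(iii)} Composing $\pi$ with a transposition changes $\nu(\pi)$ by at most $2/N$.
\end{lemma}

The reason for (i) is that only the two end machines are recognizable from their weights. To recognize one more machine along the path, a tree must combine three subtrees that recognize the previous one. Its size therefore triples at each step toward the middle.

\subsection{From Trees to Inner Products}

A function on $S_N$ has \emph{degree at most $\Delta$} if it is a linear combination of indicators of events $\{\pi(p_1)=p_1',\dots,\pi(p_e)=p_e'\}$ with $e\le\Delta$. Such a function can count subgraphs with cycles as well as trees. We show that, if it is bounded, the subgraphs with cycles have little effect on a large random lift. Together with Lemma~\ref{lem:trees} and duality, this gives the following.

\begin{lemma}\label{lem:moments}
Let $T_0=10^8r^4\Delta^{10}$. There are distributions $P_0,P_1$ on wirings of size $T_0$ that give the same mean to every function of degree at most $\Delta$, and satisfy $\E_{P_1}\nu-\E_{P_0}\nu\ge12\eta$.
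\end{lemma}

Next we divide the wiring between two documents. One names the job ports by $\alpha\in S_N$, and the other names the machine ports by $\beta\in S_N$. Ports with the same name are joined, so the wiring is $\beta^{-1}\alpha$.

\begin{lemma}\label{lem:signrank}
Let $h$ be sufficiently large, and consider wirings of size $T=\Delta T_0$, so that $N\le3^{12h}$. There is a number $\theta$ such that every real matrix $(A_{\alpha\beta})_{\alpha,\beta\in S_N}$ with
\[
A_{\alpha\beta}>0\ \text{ if }\ \nu(\beta^{-1}\alpha)\ge\theta+\eta,
\qquad
A_{\alpha\beta}<0\ \text{ if }\ \nu(\beta^{-1}\alpha)\le\theta-\eta
\]
has rank at least $\exp((3/2)^h)$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Dimension of Document Embeddings}

To realize the alignment score as a WMD, we represent each job and each machine by the indicator vector of the names of its ports. This gives our first bound.

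\begin{theorem}\label{thm:fine}
For every sufficiently large $L$ there are a number $a$ and a vocabulary $\V\subset\R^d$, with $d$ and $\log|\V|$ at most $(\log L)^{O(1)}$, for which the following holds. If $Z,Z':\X_L\to\R^R$ rank at $\bigl(a,\,a+(\log L)^{-8}\bigr)$, then
\[
R\ge\exp\bigl(L^{1/40}\bigr).
\]
\end{theorem}

To obtain a constant gap, we take tuples of jobs and tuples of machines, and call two tuples compatible when their average overlap is at least $\theta$. Then either almost all of the mass can be moved between compatible tuples, or almost none can. Compatibility is decided by a small circuit. This lets us replace each tuple by a set of binary matrices, so that two sets contain matrices with a rank-one difference exactly when the tuples are compatible. The matrices serve as words.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c>0$ such that, for every sufficiently large $L$, there is a vocabulary of at most $L$ words in dimension $O(\log L)$ for which the following holds. If $Z,Z':\X_L\to\R^R$ rank at $(1.01,\,1.21)$, then
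\[
R\ge\exp\bigl(\exp((\log L)^c)\bigr).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:theorems}.

\section{Consequences}

\subsection{Number of Features in WME}

Suppose that $g(\langle Z(x),Z(y)\rangle)$ always differs from $\WMD(x,y)$ by less than $0.1$, for some nonincreasing function $g$. Then $Z$ ranks at $(1.01,1.21)$, so Theorem~\ref{thm:fixed} applies. The soft-minimum interpretation of WME is the case $g(s)=-\gamma^{-1}\log s$. No choice of $\gamma$, of the length of the random documents, or of their distribution avoids the bound.

Conversely, WME does rank if it has enough features. Take all documents of $\X_L$ as the $\omega_i$ in \eqref{eq:wme}. The term $\omega_i=x$ and the triangle inequality give
\[
R^{-1}e^{-\gamma\WMD(x,y)}\le\langle Z(x),Z(y)\rangle\le e^{-\gamma\WMD(x,y)} .
\]
Thus $Z$ ranks at $(a,b)$ once $\gamma>(\log R)/(b-a)$. For the vocabulary of Theorem~\ref{thm:fine}, this uses $R\le\exp(L(\log L)^{O(1)})$ features. The least possible dimension there is therefore $\exp(L^{\Theta(1)})$.

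\subsection{Linear Classifiers versus KNN-WMD}

In practice, a linear classifier on WME takes the place of a nearest-neighbor classifier under WMD. The linear classifier is trained for each task, so one might hope that it needs less from the embedding than ranking does.

Place the vocabulary of Theorem~\ref{thm:fixed} in $\R^{d+1}$. Let $y_0$ be the document whose only word is the vector $\sqrt{1.11^2-1}\,e_{d+1}$, which lies in the unit ball.

\begin{corollary}
Let $Z:\X_L\to\R^R$. Suppose that for every $y\in\X_L$, some affine classifier on $Z$ agrees with the nearest-neighbor rule for the two training documents $y$ and $y_0$ on all $x$ with $|\WMD(x,y)-\WMD(x,y_0)|\ge0.1$. Then $R\ge\exp(\exp((\log L)^c))$.
\end{corollary}

Indeed, $\WMD(x,y_0)=1.11$ for every $x$. If $Z'(y)$ is the weight vector of the classifier for $y$, then $Z,Z'$ rank at $(1.01,1.21)$.

\section{Related Work}

Two lines of work study vector representations of alignment-based distances. The first concerns distortion. Lower bounds for embedding transportation distances in $L_1$ were proved by \citet{khot} and \citet{naor}, and sharp bounds on grids by \citet{gartland} and \citet{gory}. \citet{aik} gave embeddings with polylogarithmic distortion and a logarithmic lower bound for sketches, and \citet{jwz} gave data-dependent hashing with approximation $\widetilde O(\log L)$. Distortion bounds do not rule out ranking, as the construction in Section~4.1 shows. A lower bound on sketch size cannot exceed the number of bits needed to describe a document.

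The second line concerns dimension in retrieval. \citet{weller} use sign-rank to study which relevance patterns single-vector models can express. For the Chamfer similarity, \citet{muvera} give an upper bound on the dimension and \citet{jayaram} gives a lower bound. Both are polynomial in $L$ at fixed accuracy. Theorem~\ref{thm:fixed} shows that the situation changes once the alignment must respect the word frequencies of both documents.

Our proofs build on several earlier ideas. Hiding a chain of levels behind rare misleading vertices is inspired by the matching lower bounds of \citet{brr}. Tree homomorphism counts as a measure of indistinguishability are studied by \citet{dvorak} and \citet{dell}. The interpolation in Lemma~\ref{lem:moments} follows the polynomial method of \citet{aaronson}, \citet{kutin} and \citet{acl}, and treats rational functions of the lift size in the manner of \citet{cgtv}. Lemma~\ref{lem:signrank} combines the normalization of \citet{forster} with matching moments, as do \citet{razborov}. Its use of many independent blocks is related to the gap-majority amplification of \citet{bouland}. Encoding quadratic equations by a rank-one condition is standard \citep[see][]{buss}, and transportation between cosets is used by \citet{khot}.

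\section{Conclusion}

We have shown that the inner product of fixed-length vectors cannot rank documents as WMD does, even coarsely, unless the dimension exceeds every quasi-polynomial in the document length. At inverse-polylogarithmic accuracy the required dimension is $\exp(L^{\Theta(1)})$. These are asymptotic, worst-case results on constructed vocabularies, and they are consistent with good performance on natural text. They show that a guarantee of the form \eqref{eq:rank} in moderate dimension must use some property of the vocabulary or the corpus. It remains open whether $\exp(L^{\Omega(1)})$ dimensions are needed at fixed accuracy, and what is needed when $b/a$ is a large constant.

\appendix

\section{Proofs of Lemmas \ref{lem:trees}--\ref{lem:signrank}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:trees}}

\begin{proof}
\textbf{Part (i).}
A link and a decoy have the same number of jobs. In both, the values of $a$ are symmetric about $r/2$, and $\sum(a-r/2)^2=r^2(r-2)^2/2$. Hence
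\begin{equation}\label{eq:cubic}
\sum_{\text{link}}p(a)=\sum_{\text{decoy}}p(a)
\qquad\text{for every polynomial $p$ of degree at most $3$.}
\end{equation}

A homomorphism from a tree lifts uniquely once the image of one vertex is lifted, so $\hom(U,G_b)=r\hom(U,H_b)$. It suffices to compare $H_0$ and $H_1$. The case of a single vertex is clear. Otherwise $U$ has fewer than $3^h$ machines, and we root it at one of them.

Define functions $g_v$ on $\{0,\dots,q-1\}$ from the leaves up. For a machine $u$ of $U$, and for a job $v$ of $U$, respectively, put
\begin{align}
g_u(i)&=\mathbf 1[u\text{ and }i\text{ have the same weight}]\prod_{v\text{ child of }u}g_v(i),\notag\\
g_v(i)&=\sum_{i'\ne i}\ \sum_{\text{jobs of }\{i,i'\}}a\prod_{u\text{ child of }v}\bigl(a\,g_u(i)+(r-a)\,g_u(i')\bigr).\label{eq:message}
\end{align}
Here $a$ is the number of edges from the job to $i$. Then $\hom(U,H_b)=\sum_ig_{\rm root}(i)$.

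Let $I_s=\{s,\dots,q-1-s\}$ for $0\le s\le h$. We prove two claims for every vertex $v$, by induction from the leaves:
\begin{enumerate}
\item[(a)] if the subtree at $v$ has fewer than $3^s$ machines, then $g_v$ is constant on $I_s$;
\item[(b)] $g_v$ is the same for $H_0$ and $H_1$.
\end{enumerate}
For a machine we have $s\ge1$, and the weights are constant on $I_1$, so both claims follow from those for its children. For a job without children, $g_v$ is the constant $r'$.

Now let $v$ be a job with children, so that $s\ge1$. All its children have functions that are constant on $I_s$. At most two of their subtrees have $3^{s-1}$ or more machines, so all but at most two of these functions are constant on $I_{s-1}$.

Fix $i\in I_s$. Any link at $i$ belongs to a pair $\{i,i\pm1\}\subset I_{s-1}$. For such a pair, at most two factors of the product in \eqref{eq:message} depend on $a$, so the summand has degree at most $3$ in $a$. By \eqref{eq:cubic}, we may compute $g_v(i)$ as if all pairs were decoys. The resulting formula treats all machines alike, and the functions of the children are constant on $I_s$. This proves (a).

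The graphs $H_0$ and $H_1$ differ only on the pair $\{h,h+1\}=I_h$. The functions of the children are constant there, so the summand for this pair is linear in $a$. Now \eqref{eq:cubic} gives (b), and (b) at the root proves (i).

\medskip
\textbf{Part (ii).}
Let $C=n/n'=(q-1)r^2$, so that $H_b$ has $qC$ jobs. Give a machine of weight $w$ the capacity $wC$. Any partial transportation plan extends to a full one. Hence, when the graph of $\pi$ is simple, $r\nu(\pi)$ is the largest fraction of the jobs that can be assigned fractionally to adjacent machines within their capacities.

The jobs of a link or a decoy can be assigned along edges with $r^2$ going to each machine of the pair. Doing this for every pair gives each machine the load $C$. In $H_1$, change the assignment by sending all jobs of each link $\{i,i+1\}$ to $i+1$. The loads become $C-r^2$ at machine $0$, $C+r^2\le2C$ at machine $q-1$, and $C$ elsewhere. Dropping the jobs at machine $0$ leaves only $C-r^2$ jobs unassigned.

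In $H_0$, all $(q/2)^2$ pairs between $\{0,\dots,h\}$ and its complement are decoys. The number of jobs whose neighbors all lie in $\{0,\dots,h\}$ is therefore
\[
2r^2\binom{q/2}{2}+\frac{q^2}{4}(r-2)^2=\frac q2\,C-q^2(r-1).
\]
These machines have total capacity $(q/2-1)C$. So at least $C-q^2(r-1)\ge C-r^2/2$ jobs are unassigned.

Both arguments pass to lifts, with all totals multiplied by the size of the lift. Lifts of $G_b$ are simple lifts of $H_b$. Their scores in the two cases are thus separated by at least $(r^2/2)/(rqC)\ge r^{-2}$.

\medskip
\textbf{Part (iii).}
A transposition changes the coefficients in \eqref{eq:score} in at most two rows, and each coefficient by at most $1/r$. Each row of $F$ has mass $1/n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}

We use Markov's inequality: a polynomial $f$ of degree at most $k$ on an interval of length $\ell$ satisfies $\|f'\|_\infty\le2k^2\|f\|_\infty/\ell$. It has the following consequence.
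\begin{quote}
(M) If $|f|\le B$ on a subset that comes within $\ell/(4k^2)$ of every point of the interval, then $\|f\|_\infty\le2B$.
\end{quote}
We write $(m)_j=m(m-1)\cdots(m-j+1)$.

\begin{proof}
Put $k=5\Delta^2$, $m_0=200r^2k^2$ and $m_1=m_0^2$. Then $T:=T_0=4\Delta^2m_1$. Suppose that a function $p$ of degree at most $\Delta$ satisfies
\begin{equation}\label{eq:approx}
|p(\pi)-\nu(\pi)|\le\frac1{4r^2}\qquad\text{for all wirings $\pi$ of size $T$.}
\end{equation}
In particular, $|p|\le2$. We derive a contradiction and then apply duality.

\medskip
\textbf{Step 1: symmetrization.}
Let $G$ be a $T$-lift of $G_0$ or $G_1$. Identify its vertices with the fixed jobs and machines uniformly at random, preserving sides and weights. Attach the edges at each vertex to its ports uniformly at random. This produces a random wiring $\pi$.

A consistent list of prescribed values of $\pi$ defines a graph $U$ without isolated vertices. The probability that $\pi$ takes these values is the number $\inj(U,G)$ of injective homomorphisms, times a factor that does not depend on $G$. Hence
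\[
\E\,p(\pi)=\bar p(G):=\sum_Uc_U\inj(U,G),
\]
where the graphs $U$ have at most $\Delta$ edges and no isolated vertices. The right side defines $\bar p$ on all graphs, and $|\bar p|\le2$ on $T$-lifts of $G_0$ and $G_1$.

\medskip
\textbf{Step 2: a fractional number of copies.}
A random $m$-lift uses an independent uniform matching for each edge. Consider the disjoint union of $M$ independent random $m$-lifts of $G_b$ and $M'$ copies of $G_b$. Let $W_b(M,M';m)$ be the mean of $\bar p$ on this union.

Classify the injective homomorphisms from $U$ by which components of $U$ land in the same piece of the union, and by the kind of each piece used. For fixed $m$, this writes $W_b$ as a linear combination of products $(M)_i(M')_{i'}$ with $i+i'\le\Delta$. So $W_b$ is a polynomial of degree at most $\Delta$ in $(M,M')$.

For integers $0\le M\le T/m$ and $M'=T-mM$, the union is a $T$-lift of $G_b$, so $|W_b|\le2$. If $m\le m_1$, then $T/m\ge4\Delta^2$. Applying (M) to $M\mapsto W_b(M,T-mM;m)$ on $[0,T/m]$ gives
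\begin{equation}\label{eq:bounded}
|W_b(T/m,0;m)|\le4\qquad\text{for all integers }1\le m\le m_1 .
\end{equation}

\medskip
\textbf{Step 3: expansion in $z=1/m$.}
Let $\Pi(z)=\prod_{l=1}^{\Delta}(1-lz)^{\Delta}$. We claim that there are polynomials $\Psi_0,\Psi_1$ of degree at most $k$ such that
\begin{equation}\label{eq:psi}
\Psi_b(1/m)=\Pi(1/m)\,W_b(T/m,0;m)\quad(m\ge2\Delta),
\qquad \Psi_0(0)=\Psi_1(0).
\end{equation}
By linearity, it suffices to treat one term $\inj(U,\cdot)$.

Let $G$ consist of $M$ disjoint copies of $G_b$, and let $\widetilde G$ be a random $m$-lift of $G$. An injective homomorphism $U\to\widetilde G$ projects to a homomorphism $\phi:U\to G$ that is injective on the edges at each vertex. The indicator of this property is
\[
\iota(\phi)=\prod_{\{f,f'\}}\bigl(1-\mathbf 1[\phi f=\phi f']\bigr),
\]
where the product is over pairs of distinct edges with a common end. Given such a $\phi$, there are $\prod_v(m)_{|\phi^{-1}v|}$ injective lifts of the vertices. Each of them extends to the edges with probability $1/\prod_e(m)_{|\phi^{-1}e|}$. Here $v$ and $e$ range over the vertices and edges of $G$.

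Order the vertices and the edges of $U$. Let $a_u$ be the number of vertices before $u$ with the same image as $u$, and let $b_f$ be the corresponding number for an edge $f$. Write $\chi(U)=|V(U)|-|E(U)|$. Then
\begin{equation}\label{eq:lift}
\Pi(z)\,\E\inj(U,\widetilde G)
=z^{-\chi(U)}\sum_{\phi:U\to G}\iota(\phi)\,
\Pi(z)\frac{\prod_u(1-a_uz)}{\prod_f(1-b_fz)} .
\end{equation}

The denominator divides $\Pi$, so each summand is a polynomial in $z$ of degree at most $\Delta^2+2\Delta$. Expand it as a power series. Apart from the factor $\iota(\phi)$, the coefficient of $z^j$ is a fixed polynomial of degree at most $j$ in the numbers $a_u$ and $b_f$. It is therefore a fixed linear combination of products of at most $j$ indicators of the forms $\mathbf 1[\phi u=\phi u']$ and $\mathbf 1[\phi f=\phi f']$.

Expand $\iota(\phi)$ as well. A product of indicators vanishes identically if it forces vertices of different sides or weights to have the same image. Otherwise its sum over $\phi$ is $\hom(U',G)$, where $U'$ is obtained from $U$ by making the indicated identifications. We track $\chi$ through them.
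\begin{itemize}
\item Identifying two vertices lowers $\chi$ by at most $1$.
\item Identifying two distinct edges removes one edge and at most two vertices, so it lowers $\chi$ by at most $1$.
\item Identifying two edges with a common end, as the factors of $\iota$ do, does not lower $\chi$.
\end{itemize}
Thus every $U'$ that arises in the coefficient of $z^j$ satisfies $\chi(U')\ge\chi(U)-j$.

If $U'$ has $c(U')$ components, then $\hom(U',G)=M^{c(U')}\hom(U',G_b)$. We now have an identity between polynomials in $M$, in which we may substitute $M=Tz$. The result is a linear combination, with coefficients independent of $b$, of the terms
\[
z^{\,j-\chi(U)+c(U')}\hom(U',G_b).
\]
The exponent is at most $\Delta^2+4\Delta\le k$. It is at least $c(U')-\chi(U')$, which is nonnegative and vanishes only when $U'$ is a forest. So the result is a polynomial in $z$, and its constant term involves only forests with at most $\Delta$ edges. Lemma~\ref{lem:trees}(i) now proves \eqref{eq:psi}.

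\medskip
\textbf{Step 4: the contradiction.}
Let $\Psi=\Psi_1-\Psi_0$. By \eqref{eq:bounded} and \eqref{eq:psi}, $|\Psi(1/m)|\le8$ for the integers $m_0\le m\le m_1$. These points come within $1/m_0^2$ of every point of $[0,1/m_0]$. By (M), $|\Psi|\le16$ on this interval. Since $\Psi(0)=0$, Markov's inequality gives
\[
|\Psi(1/m_1)|\le\frac{32k^2m_0}{m_1}=\frac{32}{200r^2}<\frac1{4r^2}.
\]
On the other hand, $T/m_1$ is an integer, so $W_b(T/m_1,0;m_1)$ is an average of $p$ over wirings whose graphs are lifts of $G_b$. By \eqref{eq:approx} and Lemma~\ref{lem:trees}(ii), the average for $b=1$ exceeds that for $b=0$ by at least $1/(2r^2)$. Also $\Pi(1/m_1)\ge1-\Delta^3/m_1\ge1/2$. Hence $\Psi(1/m_1)\ge1/(4r^2)$, a contradiction.

\medskip
\textbf{Step 5: duality.}
No $p$ satisfies \eqref{eq:approx}. By linear programming duality, there is a function $\psi$ on $S_N$ that is orthogonal to all functions of degree at most $\Delta$, with $\sum|\psi|=1$ and $\sum\psi\nu\ge1/(4r^2)$. In particular $\sum\psi=0$. Take $P_1=2\psi_+$ and $P_0=2\psi_-$. Their mean scores differ by at least $1/(2r^2)=12\eta$.
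\end{proof}

\subsection{Proof of Lemma \ref{lem:signrank}}

We use two published results.

\paragraph{Isotropic position \citep{forster}.}
Suppose that a finite family of at least $R$ vectors $u_\alpha\in\R^R$ has every $R$ members linearly independent. Then there is an invertible matrix $B$ such that the unit vectors $\hat u_\alpha=Bu_\alpha/\|Bu_\alpha\|$ satisfy $\E_\alpha\hat u_\alpha\hat u_\alpha^{\mathsf T}=I/R$, for uniform $\alpha$.

\paragraph{Functions on $S_N$.}
The real functions on $S_N$ are the orthogonal sum of the isotypic subspaces $V_\lambda$, indexed by the partitions $\lambda$ of $N$. Each is invariant under left and right translations, and $V_{(N)}$ consists of the constants. Functions in $V_\lambda$ have degree at most $N-\lambda_1$ \citep{ellis}. Averaging over composition with a uniform transposition acts on $V_\lambda$ as multiplication by
\[
\rho_\lambda=\frac{\sum_i\lambda_i(\lambda_i-2i+1)}{N(N-1)}
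\]
\citep{diaconis}. In particular, $\rho_\lambda\le(\lambda_1-1)/(N-1)$, and so
\begin{equation}\label{eq:kappa}
\kappa_\lambda:=N(1-\rho_\lambda)\ge N-\lambda_1 .
\end{equation}

\begin{proof}
We have $N=h^{O(1)}\Delta^{11}\le3^{12h}$ for large $h$. Put $\tau=e^{-\eta^2\Delta}$ and $\delta=\eta/16$.

\medskip
\textbf{Step 1: the threshold.}
Let $\nu_b=\E_{P_b}\nu$ for the distributions of Lemma~\ref{lem:moments}. Let $\bar\nu$ be the mean score of a uniform wiring of size $T$. Choose $\theta\in\{\nu_0+3\eta,\ \nu_0+9\eta\}$ with $|\theta-\bar\nu|\ge3\eta$. Then $\nu_0+3\eta\le\theta\le\nu_1-3\eta$. Call a wiring \emph{high} if its score is at least $\theta+\eta$, and \emph{low} if its score is at most $\theta-\eta$.

Reveal a uniform permutation one value at a time. By Lemma~\ref{lem:trees}(iii), the martingale of conditional means of $\nu$ has increments at most $2/N$ in absolute value. Azuma's inequality gives $\Pr(|\nu-\bar\nu|\ge2\eta)\le2e^{-\eta^2N/2}\le2\tau$. So one of the two classes, high or low, has uniform probability at least $1-2\tau$.

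\medskip
\textbf{Step 2: the mean entry is not too small.}
Let $A$ have rank $R$, and write $A_{\alpha\beta}=\langle u(\alpha),v(\beta)\rangle$ in $\R^R$. The required signs are strict. After a small perturbation, the vectors $u(\alpha)$ are therefore in general position and the $v(\beta)$ are nonzero, with the same required signs. Apply Forster's matrix $B$ to the $u(\alpha)$ and $B^{-\mathsf T}$ to the $v(\beta)$, and normalize. We may thus assume that all the vectors are unit vectors and that $\E A_{\alpha\beta}^2=1/R$, for independent uniform $\alpha,\beta$.

Now $|A_{\alpha\beta}|\le1$, so $\E|A_{\alpha\beta}|\ge1/R$. By Step 1, all but a $2\tau$ fraction of the entries have the same sign. Hence
\begin{equation}\label{eq:mean}
\mu:=\E A_{\alpha\beta}\qquad\text{satisfies}\qquad|\mu|\ge1/R-4\tau .
\end{equation}

\medskip
\textbf{Step 3: averaging over names.}
Define
\[
f(\pi)=\E_\beta\langle u(\beta\pi),v(\beta)\rangle .
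\]
Then $|f|\le1$ and $f$ has mean $\mu$. It is positive on high wirings and negative on low ones.

Decompose each coordinate of $u$ and $v$ along the subspaces $V_\lambda$. By orthogonality and translation invariance, the component of $f$ in $V_\lambda$ is $f_\lambda(\pi)=\E_\beta\langle u_\lambda(\beta\pi),v_\lambda(\beta)\rangle$. Two applications of Cauchy--Schwarz, with $L_2$ norms taken under the uniform distribution, give
\begin{equation}\label{eq:algebra}
\sum_\lambda\|f_\lambda\|_\infty\le\sum_\lambda\|u_\lambda\|_2\|v_\lambda\|_2\le1 .
\end{equation}

\medskip
\textbf{Step 4: adding noise.}
Let $\pi_b$ be the wiring of size $T$ that consists of $\Delta$ independent blocks drawn from $P_b$. Functions of degree at most $\Delta$ have the same mean at $\pi_0$ and at $\pi_1$, because their defining events factor over the blocks.

The score of $\pi_b$ is the average of the scores of its blocks. Indeed, mass sent between blocks earns nothing, and a partial plan inside a block can be completed there. By Hoeffding's inequality, each of the events $\nu(\pi_1)<\nu_1-\eta$ and $\nu(\pi_0)>\nu_0+\eta$ has probability at most $\tau$.

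Independently, let $\sigma_t$ be a product of independent uniform transpositions, whose number is Poisson with mean $tN$. If $t\le2\delta$, this number exceeds $\eta N/2$ with probability at most
\[
\exp\bigl((e-1)\eta N/8-\eta N/2\bigr)\le e^{-\eta N/4}\le\tau .
\]
Otherwise the noise changes the score by at most $\eta$. So, for $t\le2\delta$, the wiring $\pi_1\sigma_t$ is high with probability at least $1-2\tau$, and $\pi_0\sigma_t$ is low with probability at least $1-2\tau$.

Define
\[
Q_b(t)=\E f(\pi_b\sigma_t)=\mu+\sum_{\lambda\ne(N)}e^{-t\kappa_\lambda}\,\E f_\lambda(\pi_b).
\]
For $t\in[\delta,2\delta]$ we have just shown that $Q_1(t)\ge-2\tau$ and $Q_0(t)\le2\tau$. The terms with $N-\lambda_1\le\Delta$ are the same for $b=0$ and $b=1$. By \eqref{eq:kappa} and \eqref{eq:algebra}, the other terms give $|Q_1(t)-Q_0(t)|\le2e^{-\delta\Delta}\le2\tau$. Therefore
\begin{equation}\label{eq:small}
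|Q_1(t)|\le4\tau\qquad\text{for all }t\in[\delta,2\delta].
\end{equation}

\medskip
\textbf{Step 5: recovering the constant term.}
Let $k=\lfloor\eta^2\Delta/2\rfloor$, which is positive for large $h$, and let $\xi=e^{-\delta/k}$. With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, put
\[
\Gamma(z)=\frac{\mathcal T_k(z/\xi)}{\mathcal T_k(1/\xi)}=\sum_{i=0}^kc_iz^i .
\]
Then $\Gamma(1)=1$. Since
\[
\mathcal T_k(1/\xi)\ge\tfrac12\bigl(1+\sqrt{2\delta/k}\bigr)^k\ge\tfrac12e^{\sqrt{\delta k}},
\]
we have $|\Gamma|\le2e^{-\sqrt{\delta k}}$ on $[0,\xi]$. The absolute values of the coefficients of $\mathcal T_k$ sum to at most $(1+\sqrt2)^k$, and $\mathcal T_k(1/\xi)\ge1$. So $\sum|c_i|\le e^\delta(1+\sqrt2)^k\le3^k$.

Now
\[
\sum_{i=0}^kc_i\,Q_1(\delta+i\delta/k)
=\mu+\sum_{\lambda\ne(N)}e^{-\delta\kappa_\lambda}\,\Gamma(\xi^{\kappa_\lambda})\,\E f_\lambda(\pi_1),
\]
and every $\kappa_\lambda$ in the last sum is at least $1$. By \eqref{eq:algebra} and \eqref{eq:small}, $|\mu|\le4\cdot3^k\tau+2e^{-\sqrt{\delta k}}$. Since $\tau\le e^{-2k}$, inequality \eqref{eq:mean} gives
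\[
\frac1R\le8\,(3e^{-2})^k+2e^{-\sqrt{\delta k}}\le10\,e^{-\sqrt{\delta k}} .
\]
Finally, $\sqrt{\delta k}\ge3^{h/2}/h^{O(1)}$ and $\sqrt3>3/2$. So $R\ge\exp((3/2)^h)$ for large $h$.
\end{proof}

\section{Proofs of Theorems \ref{thm:fine} and \ref{thm:fixed}}\label{app:theorems}

Take $N$ and $\theta$ from Lemma~\ref{lem:signrank}. For $\alpha\in S_N$, let $\mu_\alpha$ be the uniform distribution on the sets $\alpha(J_j)$. For $\beta\in S_N$, let $\mu'_\beta$ give mass $w_l/n'$ to the set $\beta(K_l)$. For subsets $J,K\subset[N]$ of sizes $r$ and $r'$, put $s(J,K)=|J\cap K|/r\in[0,1]$. Then
\begin{equation}\label{eq:coupling}
\nu(\beta^{-1}\alpha)=\max\ \E\,s(J,K),
\end{equation}
where the maximum is over the couplings of $\mu_\alpha$ and $\mu'_\beta$.

In each proof we construct documents $x_\alpha$ and $y_\beta$ such that
\begin{equation}\label{eq:reduction}
\begin{aligned}
\nu(\beta^{-1}\alpha)\ge\theta+\eta&\ \Longrightarrow\ \WMD(x_\alpha,y_\beta)\le a,\\
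\nu(\beta^{-1}\alpha)\le\theta-\eta&\ \Longrightarrow\ \WMD(x_\alpha,y_\beta)\ge b .
\end{aligned}
\end{equation}
If $Z,Z'$ rank at $(a,b)$, then for each $\beta$ some threshold $t_\beta$ strictly separates the two finite sets of inner products. The matrix $\langle Z(x_\alpha),Z'(y_\beta)\rangle-t_\beta$ has rank at most $R+1$, so Lemma~\ref{lem:signrank} gives
\begin{equation}\label{eq:final}
R+1\ge\exp((3/2)^h).
\end{equation}

To reduce the word dimension, we use the lemma of \citet{jl} in the following form. Any $V\ge2$ unit vectors can be mapped to distinct unit vectors in dimension $O(\epsilon^{-2}\log V)$ so that each pairwise distance changes by at most $\epsilon$. (Include the origin, project, and normalize.) Each WMD then also changes by at most $\epsilon$.

\subsection{Proof of Theorem \ref{thm:fine}}

\begin{proof}
Let $h=\lfloor(\log_3L)/12\rfloor$, so that $N\le L$. Put $\zeta=\eta\sqrt{r'/r}\le1$. Let $e,e'$ be orthonormal vectors that are orthogonal to $\R^N$. For subsets $J,K\subset[N]$ of sizes $r$ and $r'$, define the unit vectors
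\[
u_J=\sqrt{1-\zeta}\;e+\sqrt{\zeta/r}\;\mathbf 1_J,
\qquad
v_K=\sqrt{1-\zeta}\;e'+\sqrt{\zeta/r'}\;\mathbf 1_K .
\]
The document $x_\alpha$ contains each word $u_{\alpha(J_j)}$ once. The document $y_\beta$ contains each word $v_{\beta(K_l)}$ exactly $w_l$ times. Their lengths $n$ and $n'$ are at most $L$.

We have $\|u_J-v_K\|=\sqrt2\sqrt{1-\eta\,s(J,K)}$. For $0\le z\le1/2$,
\[
1-z/2-z^2/4\le\sqrt{1-z}\le1-z/2 .
\]
With $\nu=\nu(\beta^{-1}\alpha)$, equation \eqref{eq:coupling} therefore gives
\[
\sqrt2\,\bigl(1-\eta\nu/2-\eta^2/4\bigr)\le\WMD(x_\alpha,y_\beta)\le\sqrt2\,\bigl(1-\eta\nu/2\bigr).
\]
Thus \eqref{eq:reduction} holds for some $a,b$ with $b-a=3\sqrt2\,\eta^2/4>\eta^2$.

The vocabulary has at most $2N^{r'}$ words. Reduce its dimension with $\epsilon=\eta^2/4$. Then $d$ and $\log|\V|$ are at most $(\log L)^{O(1)}$, and the remaining gap is at least $\eta^2/2=1/(18432\,q^8)$. For large $L$ we have $q\le(\log L)/6$, so this gap exceeds $(\log L)^{-8}$. Since $\log(3/2)/(12\log3)>1/40$, inequality \eqref{eq:final} proves the theorem.
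\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
\textbf{Step 1: amplifying the gap.}
Let $\ell=12/\eta^2$, an integer. Call tuples $\mathbf J=(J^1,\dots,J^\ell)$ and $\mathbf K=(K^1,\dots,K^\ell)$ of sets of sizes $r$ and $r'$ \emph{compatible} if $\sum_is(J^i,K^i)\ge\theta\ell$. We consider couplings of $\mathbf J\sim\mu_\alpha^{\otimes\ell}$ and $\mathbf K\sim(\mu'_\beta)^{\otimes\ell}$.

Suppose that $\nu(\beta^{-1}\alpha)\ge\theta+\eta$. Take $\ell$ independent copies of an optimal coupling in \eqref{eq:coupling}. By Hoeffding's inequality, the tuples are compatible with probability at least $1-e^{-2\eta^2\ell}>0.99$.

Suppose instead that $\nu(\beta^{-1}\alpha)\le\theta-\eta$. By transportation duality, there are functions $f,g$ on the two supports with
\[
f(J)+g(K)\ge s(J,K),\qquad \E f+\E g\le\theta-\eta .
\]
Replace $f(J)$ by $\max_K(s(J,K)-g(K))$, and then $g(K)$ by $\max_J(s(J,K)-f(J))$. Both inequalities still hold, and each function now takes values in an interval of length $1$. For compatible tuples, either the average of the $f(J^i)$ or the average of the $g(K^i)$ exceeds its mean by at least $\eta/2$. Each of these events depends on only one tuple. So under \emph{every} coupling, the tuples are compatible with probability at most $2e^{-\eta^2\ell/2}<0.01$.

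\medskip
\textbf{Step 2: compatibility as a rank condition.}
Encode each set as a sorted list of binary numbers, and identify tuples with their encodings. Compatibility is decided by comparing names and counting the matches. It is therefore computed by a circuit of NAND gates with $h^{O(1)}$ wires.

Number the wires $1,\dots,S-1$, and let $o$ be the output gate. Add an index $0$ for the constant $1$. Let $\mathcal S$ be the space of symmetric $S\times S$ matrices over $\F_2$. Define a linear map on $\mathcal S$ by
\[
\Lambda(X)=\Bigl(X_{00},\ X_{oo},\ (X_{0i})_{i\in I},\ (X_{0i})_{i\in I'},\ \bigl(X_{0g}+X_{00}+X_{i(g)j(g)}\bigr)_g\Bigr).
\]
Here $I$ and $I'$ are the input wires for $\mathbf J$ and $\mathbf K$, the index $g$ ranges over the gates, and $i(g),j(g)$ are the inputs of $g$. The map is onto: choose $X_{oo}$, set the other entries outside row and column $0$ to zero, and solve for row $0$. Hence
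\[
\mathcal C_{\mathbf J}=\Lambda^{-1}(1,1,\mathbf J,0,0),
\qquad
\mathcal C'_{\mathbf K}=\Lambda^{-1}(0,0,0,\mathbf K,0)
\]
are cosets of $\ker\Lambda$. Different tuples give disjoint cosets.

If $\mathbf J$ and $\mathbf K$ are compatible, let $z\in\F_2^S$ list the values of the wires, with $z_0=1$. Then $\Lambda(zz^{\mathsf T})=(1,1,\mathbf J,\mathbf K,0)$. So adding the rank-one matrix $zz^{\mathsf T}$ is a bijection from $\mathcal C_{\mathbf J}$ to $\mathcal C'_{\mathbf K}$.

Conversely, let $X\in\mathcal C_{\mathbf J}$ and $Y\in\mathcal C'_{\mathbf K}$. Then $(X+Y)_{00}=1$, so $X+Y\ne0$. If $X+Y$ has rank one, then by symmetry it equals $zz^{\mathsf T}$ for some $z$ with $z_0=1$. The value of $\Lambda(X+Y)$ says that $z$ has inputs $\mathbf J,\mathbf K$, obeys every gate, and has output $1$. Thus $\rank(X+Y)\ge2$ whenever the tuples are incompatible.

\medskip
\textbf{Step 3: words and documents.}
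For $X\in\mathcal S$, define the unit vector
\[
\Phi(X)=2^{-S}\bigl((-1)^{u^{\mathsf T}Xv}\bigr)_{u,v\in\F_2^S}.
\]
Averaging first over $u$ gives
\[
\langle\Phi(X),\Phi(Y)\rangle=\Pr_v\bigl[(X+Y)v=0\bigr]=2^{-\rank(X+Y)} .
\]
The distance between $\Phi(X)$ and $\Phi(Y)$ is therefore $1$ when the rank is one. It lies in $[\sqrt{3/2},\sqrt2]$ when the rank is larger.

For each $\ell$-tuple of jobs, with name sets $\mathbf J$, put each word of $\Phi(\mathcal C_{\mathbf J})$ into $x_\alpha$ once. For each $\ell$-tuple of machines, with name sets $\mathbf K$, put each word of $\Phi(\mathcal C'_{\mathbf K})$ into $y_\beta$, with multiplicity equal to the product of the weights of the machines. The lengths are $n^\ell|\ker\Lambda|$ and $(n')^\ell|\ker\Lambda|$. Since the cosets are disjoint, both are at most $|\mathcal S|\le2^{S^2}$.

A random word of $x_\alpha$ is obtained by drawing $\mathbf J\sim\mu_\alpha^{\otimes\ell}$ and then a uniform member of its coset. The same holds for $y_\beta$, with $\mathbf K\sim(\mu'_\beta)^{\otimes\ell}$.

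If $\nu(\beta^{-1}\alpha)\ge\theta+\eta$, couple the tuples as in Step 1. Use the bijection of Step 2 between compatible cosets, and any coupling between the others. This gives
\[
\WMD(x_\alpha,y_\beta)\le0.99+0.01\sqrt2<1.005 .
\]
If $\nu(\beta^{-1}\alpha)\le\theta-\eta$, note that a word determines its tuple. Any coupling of the words thus induces a coupling of the tuples, and Step 1 gives
\[
\WMD(x_\alpha,y_\beta)\ge0.01+0.99\sqrt{3/2}>1.22 .
\]

\medskip
\textbf{Step 4: parameters.}
There is an absolute constant $C_0$ with $S^2\le h^{C_0}$ for all large $h$. Take $h=\lfloor(\log_2L)^{1/C_0}\rfloor$. Then the vocabulary and all the documents have size at most $L$. Reduce the word dimension to $O(\log L)$ with $\epsilon=0.005$. Now \eqref{eq:reduction} holds with $(a,b)=(1.01,1.21)$. For large $L$, inequality \eqref{eq:final} gives the theorem with $c=1/(2C_0)$.
\end{proof}

\end{document}
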